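\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{A short proof of $L^2$-stability for STFT phase retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Bertolini, de Dios Pont, Pineau, Ramos and Taylor showed that phase retrieval in the Fock space is $L^2$-stable at the constant function. We give a one-page proof with an explicit constant. We also give a short, complete proof of their general theorem, which covers all Hermite windows and all finite combinations of basis vectors in every dimension. Both proofs combine the inequality $\Re w\le|w|$ with one measure-preserving change of variables.
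\end{abstract}

\maketitle

\section{Introduction}

In short-time Fourier transform (STFT) phase retrieval, one fixes a window $g\in L^2(\R^d)$ and tries to determine a signal $f\in L^2(\R^d)$ from the modulus of
\[
V_gf(x,\omega)=\int_{\R^d}f(t)\overline{g(t-x)}e^{-2\pi it\cdot\omega}\,dt.
\]
This is the basic model of ptychographic imaging. A unimodular constant factor in $f$ cannot be detected, so stability is measured as follows.

\begin{definition}\label{def:local}
The transform $V_g$ does \emph{local stable phase retrieval at $f$} if, for some finite $C$,
\[
\inf_{|\lambda|=1}\norm{h-\lambda f}_{L^2(\R^d)}\le C\,\bigl\||V_gh|-|V_gf|\bigr\|_{L^2(\R^{2d})}\qquad\text{for all }h\in L^2(\R^d).
\]
\end{definition}

The first nontrivial examples were found by Bertolini, de Dios Pont, Pineau, Ramos and Taylor \cite{BDPRT}. The purpose of this article is to give simpler proofs of their results.

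\subsection{History and preliminaries}
By work of Cahill--Casazza--Daubechies \cite{CCD} and Alaifari--Grohs \cite{AG}, the constant in Definition~\ref{def:local} cannot be independent of $f$. For a dense set of signals there is no finite constant at all \cite{AAFG}. For the Gaussian window, Alaifari--Daubechies--Grohs--Yin \cite{ADGY} and Grohs--Rathmair \cite{GR1,GR2} obtained stability estimates in which the measurements are compared in first order Sobolev-type norms.

The $L^2$ estimate of \cite{BDPRT} is proved there in detail when $d=1$ and both $f$ and $g$ are the Gaussian. That proof uses two abstract reductions, two nonlinear estimates for trigonometric polynomials, and a decomposition into frequency blocks adapted to annuli. The extension to Hermite functions is sketched in the text and established by a Lean formalization. Bortolotto and Ramos \cite{BR} later gave a shorter complex-analytic argument in the one-dimensional Gaussian case, for those competitors whose Bargmann transform is the square of an entire function.

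\subsubsection{Function spaces}
Let $m$ be Lebesgue measure on $\C^d$ and let $d\gamma=\pi^{-d}e^{-|z|^2}dm$. From now on, $\norm{\cdot}$ and $\ip{F}{G}=\int F\overline G\,d\gamma$ denote the norm and inner product of $L^2(\gamma)$. We write $z\cdot w=\sum_qz_qw_q$ and $x_+=\max(x,0)$.

The \emph{Fock space} $\cF^2(\C^d)$ consists of the entire functions in $L^2(\gamma)$. It has orthonormal basis $z^\alpha/\sqrt{\alpha!}$ and reproducing kernel $e^{z\cdot\bar w}$. Put $A_q=\bar z_q-\partial/\partial z_q$ for $1\le q\le d$. For multi-indices $\kappa,\alpha\in\N^d$, let
\[
\Phi_{\kappa,\alpha}=\frac{A^\kappa z^\alpha}{\sqrt{\kappa!\,\alpha!}}
=\frac1{\sqrt{\kappa!\,\alpha!}}\sum_{j\le\kappa,\ j\le\alpha}(-1)^{|j|}\binom\kappa j\frac{\alpha!}{(\alpha-j)!}\,z^{\alpha-j}\bar z^{\kappa-j}.
\]
The \emph{true polyanalytic Fock space} $\cH_\kappa$ is the closed span of $\{\Phi_{\kappa,\alpha}\}_\alpha$ in $L^2(\gamma)$. After a linear change of variables and multiplication by a fixed nonvanishing function, the STFT with the $\kappa$-th Hermite window becomes a unitary map onto $\cH_\kappa$ that sends the Hermite functions to the $\Phi_{\kappa,\alpha}$; see \cite{AF}. Following \cite{BDPRT}, we state the results in these spaces.

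\subsection{Main results}
We begin with the Gaussian case.

\begin{theorem}[Stability at $\mathbf 1$ in $\cF^2(\C)$]\label{thm:fock}
Every $F\in\cF^2(\C)$ satisfies
\[
\inf_{|\lambda|=1}\norm{F-\lambda}\le201\,\bigl\||F|-1\bigr\|.
\]
\end{theorem}

This is \cite[Theorem~1.3]{BDPRT} with an explicit constant. It also contains \cite[Theorem~1.4]{BDPRT}, which gives the constant $23003$ when $\norm{F-1}\le1/4601$. The second result is \cite[Theorem~1.5]{BDPRT}, the most general statement of that paper.

\begin{theorem}[Stability for Hermite windows]\label{thm:general}
Let $d\ge1$ and $\kappa\in\N^d$, and let $P$ be a finite linear combination of the functions $\Phi_{\kappa,\alpha}$, $\alpha\in\N^d$. Then there is $M=M(d,\kappa,P)<\infty$ such that
\[
\inf_{|\lambda|=1}\norm{F-\lambda P}\le M\,\bigl\||F|-|P|\bigr\|\qquad\text{for all }F\in\cH_\kappa.
\]
\end{theorem}

The two theorems are proved in Sections~\ref{sec:fock} and~\ref{sec:general}. Neither proof uses the other theorem or any result of \cite{BDPRT}. Section~\ref{sec:comments} records some extensions that follow from the same arguments.

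\section{Proof of Theorem~\ref{thm:fock}}\label{sec:fock}

\subsection{Outline of the proof}
There are two ideas.

\medskip\noindent\textbf{A one-sided linearization.}
The inequality $\Re U\le|1+U|-1$ holds however large $U$ is. We therefore try to bound $U$ by the positive part of $\Re U$. This problem is homogeneous in $U$, so small and large perturbations need not be treated separately.

\medskip\noindent\textbf{The twist.}
For $\theta\in\R$, define $\tau_\theta:\C^d\to\C^d$ by
\begin{equation}\label{eq:twist}
\tau_\theta(z)=e^{i\theta/|z|^2}z,\qquad\tau_\theta(0)=0.
\end{equation}
This map rotates each sphere about the origin, so it preserves $\gamma$. As in \cite{BDPRT}, the underlying fact is that $z^n$ has most of its mass where $|z|^2\approx n$. There, composition with $\tau_\pi$ multiplies $z^n$ by $e^{i\pi n/|z|^2}\approx-1$. Thus a single change of variables nearly reverses the sign of all high modes at once, which makes the positive and negative parts of $\Re U$ comparable. This replaces the circle estimates and the frequency localization of \cite{BDPRT}.

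\subsection{The one-sided estimate}

\begin{proposition}\label{prop:onesided}
If $U\in\cF^2(\C)$ and $U(0)=0$, then $\norm U\le25\,\norm{(\Re U)_+}$.
\end{proposition}

\begin{proof}
Write $U=\sum_{n\ge1}a_nz^n$, $u=\Re U$, $b=\norm{u_+}$ and $p_n=|a_n|^2n!$. Then $\norm U^2=\sum p_n=2\norm u^2$. Let $d\sigma=dt/2\pi$ on $[0,2\pi]$.

We first recall the classical Borel--Carath\'eodory bound. Since $u$ has mean zero on each circle about the origin,
\[
|a_n|r^n=2\Bigl|\int u(re^{it})e^{-int}\,d\sigma\Bigr|\le2\int|u(re^{it})|\,d\sigma=4\int u_+(re^{it})\,d\sigma.
\]
Squaring, applying Cauchy--Schwarz and integrating against $2re^{-r^2}dr$ gives $p_n\le16b^2$.

Now let $v=u\circ\tau_\pi$. Parseval's identity on each circle and the substitution $x=r^2$ give
\[
2\ip uv=\sum_{n\ge1}\mu_np_n,\qquad\mu_n=\frac1{n!}\int_0^\infty\cos\Bigl(\frac{\pi n}x\Bigr)x^ne^{-x}\,dx\in[-1,1].
\]
Since $\cos\pi y\le-1+5(y-1)^2$ for all real $y$, we have for $n\ge11$
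\[
\mu_n\le-1+\frac5{n!}\int_0^\infty\Bigl(\frac nx-1\Bigr)^2x^ne^{-x}\,dx=-1+\frac5{n-1}\le-\frac12.
\]
On the other hand, $uv\ge-u_+|v|-|u|v_+$ pointwise, and $u$ and $v$ have the same distribution under $\gamma$. Hence $\ip uv\ge-2b\norm u=-\sqrt2\,b\norm U$. Together these bounds yield
\[
-2\sqrt2\,b\norm U\le2\ip uv\le-\frac12\norm U^2+\frac32\sum_{n=1}^{10}p_n\le-\frac12\norm U^2+240\,b^2.
\]
Solving the quadratic inequality, we get $\norm U\le(\sqrt8+\sqrt{488})\,b\le25\,b$.
\end{proof}

\subsection{Finishing the proof}
It remains to control the constant term.

\begin{proof}[Proof of Theorem~\ref{thm:fock}]
Let $\eps=\norm{|F|-1}$. After multiplying $F$ by a unimodular constant, we may assume that $a:=F(0)\ge0$. The radial function $\psi=4e^{-|z|^2}-1$ satisfies $|\psi|\le3$, and its moments
\[
\int|z|^{2n}\psi\,d\gamma=(2^{1-n}-1)\,n!
\]
are $1$ for $n=0$ and nonpositive for $n\ge1$. Hence $\int|F|^2\psi\,d\gamma\le a^2$, and
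\[
1-a^2\le\int(1-|F|^2)\,\psi\,d\gamma\le3\eps\,\bigl\||F|+1\bigr\|\le3\eps(2+\eps).
\]
If $a\le1$, this gives $1-a\le\min\{1,3\eps(2+\eps)\}\le7\eps$. If $a>1$, then $a-1\le\norm F-1\le\eps$. In both cases $|1-a|\le7\eps$.

Let $U=F-a$. Since $\Re U\le(|F|-1)+(1-a)$, we have $\norm{(\Re U)_+}\le8\eps$. By Proposition~\ref{prop:onesided},
\[
\norm{F-1}^2=\norm U^2+(1-a)^2\le(200^2+7^2)\,\eps^2\le201^2\eps^2.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:general}}\label{sec:general}

\subsection{Outline of the proof}
The theorem is trivial for $P=0$, so let $P\ne0$. Put $s=\overline P/|P|$, with $s=1$ on the zero set of $P$. The one-sided linearization now reads
\begin{equation}\label{eq:convex}
\Re\bigl(s(F-P)\bigr)\le|F|-|P|.
\end{equation}
Near infinity, the twist $\tau_{\pi/2}$ acts on $\cH_\kappa$ approximately as multiplication by $i$. It also moves points so little that $s$ hardly changes, outside a set of small local measure. With \eqref{eq:convex}, this prevents a sequence of counterexamples from escaping to infinity. Uniqueness of phase retrieval then rules out such a sequence altogether.

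\subsection{Two standard facts}
We need the reproducing kernel of $\cH_\kappa$ (see \cite{AF,HH}) and uniqueness of phase retrieval, which is usually derived from the ambiguity function. Both are well known, and we include proofs for completeness. Let
\[
L(z)=\frac{A^\kappa(-z)^\kappa}{\kappa!}=\sum_{j\le\kappa}\binom\kappa j\frac{(-z)^j\bar z^j}{j!},
\]
which is a product of Laguerre polynomials in $|z_1|^2,\dots,|z_d|^2$.

\begin{lemma}\label{lem:standard}\leavevmode
\begin{enumerate}
\item[(a)] Each $U\in\cH_\kappa$ has a representative with $U(z)=\int e^{z\cdot\bar w}L(z-w)U(w)\,d\gamma(w)$ for all $z$.
\item[(b)] If $F,G\in\cH_\kappa$ and $|F|=|G|$ a.e., then $F=\lambda G$ for some $|\lambda|=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $f$ be a holomorphic polynomial and write $\bar\partial_q=\partial/\partial\bar z_q$. Integration by parts shows that $A_q$ is the formal adjoint of $\bar\partial_q$ in $L^2(\gamma)$. Also $\bar\partial^{\kappa-j}A^\kappa f=(\kappa!/j!)A^jf$ for $j\le\kappa$.

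(a) By density we may take $U=A^\kappa f$. Then
\[
\kappa!\,f(z)=\int e^{z\cdot\bar w}\,\bar\partial^\kappa U(w)\,d\gamma(w)=\int e^{z\cdot\bar w}(w-z)^\kappa U(w)\,d\gamma(w).
\]
Apply $A^\kappa$ in the variable $z$, noting that $A_q[e^{z\cdot\bar w}R(z-w)]=e^{z\cdot\bar w}(A_qR)(z-w)$ for every polynomial $R$.

(b) For $\xi\in\C^d$, let $e_\xi(z)=e^{z\cdot\bar\xi-\bar z\cdot\xi}$. The Leibniz rule gives
\[
\ip{e_\xi A^\kappa f}{A^\kappa f}=\ip{\bar\partial^\kappa(e_\xi A^\kappa f)}{f}=\sum_{j\le\kappa}\binom\kappa j(-\xi)^j\frac{\kappa!}{j!}\ip{e_\xi A^jf}{f},
\]
and $\ip{e_\xi A^jf}f=\ip f{\bar\partial^j(e_{-\xi}f)}=\bar\xi^j\ip{e_\xi f}f$. With $T=A^\kappa/\sqrt{\kappa!}$, we obtain the ambiguity function identity in the form
\begin{equation}\label{eq:ambiguity}
\int e_\xi|Tf|^2\,d\gamma=L(\xi)\int e_\xi|f|^2\,d\gamma.
\end{equation}
Taking $\xi=0$ shows that $T$ extends to a unitary map $\cF^2(\C^d)\to\cH_\kappa$, and \eqref{eq:ambiguity} extends by continuity. If $|Tf|=|Tg|$, then the Fourier transforms of $|f|^2d\gamma$ and $|g|^2d\gamma$ agree on the dense set $\{L\ne0\}$, and hence everywhere. So the entire functions $f$ and $g$ have the same modulus, which forces $f=\lambda g$ with $|\lambda|=1$.
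\end{proof}

We always use the representative in (a). Weak convergence in $\cH_\kappa$ then implies pointwise convergence with locally uniform bounds.

\subsection{The one-sided estimate at infinity}

\begin{proposition}\label{prop:infinity}
If $U_n\rightharpoonup0$ weakly in $\cH_\kappa$ and $\norm{(\Re(sU_n))_+}\to0$, then $\norm{U_n}\to0$.
\end{proposition}

\begin{proof}
Let $W_n=sU_n$, and let $\tau=\tau_{\pi/2}$ be the map in \eqref{eq:twist}. It suffices to prove that
\begin{equation}\label{eq:quarter}
\norm{W_n\circ\tau-iW_n}\to0.
\end{equation}
Indeed, the functional $N(W)=\norm{(\Re W)_+}$ is $1$-Lipschitz and satisfies $N(W\circ\tau)=N(W)$. So \eqref{eq:quarter} gives $N(i^{\ell+1}W_n)\le N(i^\ell W_n)+o(1)$ for every $\ell$. Since $N(W_n)\to0$, it follows that
\[
\norm{U_n}^2=\norm{W_n}^2=\sum_{\ell=0}^3N(i^\ell W_n)^2\to0.
\]

\noindent\emph{Step 1: A kernel bound.}
Let $k(\zeta)=\pi^{-d}L(\zeta)e^{-|\zeta|^2/2}$. Lemma~\ref{lem:standard}(a) can be written as
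\[
U_n(z)e^{-|z|^2/2}=\int e^{i\Im(z\cdot\bar w)}k(z-w)\,U_n(w)e^{-|w|^2/2}\,dm(w).
\]
Using this at $z$ and at $\tau z$, and recalling that $|\tau z|=|z|$, we get
\[
|W_n(\tau z)-iW_n(z)|\,e^{-|z|^2/2}\le\int D(z,w)\,|U_n(w)|e^{-|w|^2/2}\,dm(w),
\]
where
\[
D(z,w)=\bigl|e^{i\Im((\tau z-z)\cdot\bar w)}s(\tau z)k(\tau z-w)-i\,s(z)k(z-w)\bigr|.
\]
Since $|\tau z-z|\le\min\{2|z|,\pi/(2|z|)\}\le2$, we have $D(z,w)\le Ce^{-|z-w|}$. By Cauchy--Schwarz and Fubini, as in Schur's test,
\begin{equation}\label{eq:schur}
\norm{W_n\circ\tau-iW_n}^2\le C'\int\eta\,|U_n|^2\,d\gamma,\qquad\eta(w):=\int D(w+\zeta,w)\,dm(\zeta).
\end{equation}
The function $\eta$ and the norms $\norm{U_n}$ are bounded. Moreover, $\int_B|U_n|^2d\gamma\to0$ for every ball $B$, by dominated convergence. Hence \eqref{eq:quarter} follows from \eqref{eq:schur} once we know that $\eta$ vanishes at infinity.

\medskip\noindent\emph{Step 2: Decay of $\eta$.}
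Let $|w_j|\to\infty$. It is enough to show that $\eta(w_j)\to0$ along a subsequence. The translates $P(w_j+\cdot)$ are nonzero elements of a fixed finite-dimensional space of polynomials on $\R^{2d}$. Along a subsequence, there are therefore $c_j>0$ such that $c_jP(w_j+\cdot)$ converges locally uniformly to a nonzero polynomial $Q$.

Fix $\zeta$ outside the null set $\{Q=0\}$, and put $z_j=w_j+\zeta$. Then $\tau z_j-z_j\to0$. Hence $k(\tau z_j-w_j)\to k(\zeta)$, and both $s(z_j)$ and $s(\tau z_j)$ tend to $\overline{Q(\zeta)}/|Q(\zeta)|$. Finally,
\[
\Im\bigl((\tau z_j-z_j)\cdot\bar w_j\bigr)=|z_j|^2\sin\frac\pi{2|z_j|^2}-\Im\bigl((\tau z_j-z_j)\cdot\bar\zeta\,\bigr)\longrightarrow\frac\pi2.
\]
Thus $D(w_j+\zeta,w_j)\to0$ for a.e.\ $\zeta$, and $\eta(w_j)\to0$ by dominated convergence.
\end{proof}

\subsection{Finishing the proof}
We adapt the weak compactness argument of \cite[Proposition~2.3]{BDPRT}. Applying it to normalized differences handles nearby and distant competitors together.

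\begin{proof}[Proof of Theorem~\ref{thm:general}]
Suppose that there are $F_n\in\cH_\kappa$ with
\[
t_n:=\inf_{|\lambda|=1}\norm{F_n-\lambda P}>n\,\bigl\||F_n|-|P|\bigr\|.
\]
Multiplying $F_n$ by a unimodular constant, we arrange that $\ip{F_n}P\ge0$, so that $t_n=\norm{F_n-P}$. Set
\[
U_n=\frac{F_n-P}{t_n},\qquad\rho_n=\frac{|F_n|-|P|}{t_n}.
\]
Then $\norm{U_n}=1$ and $\norm{\rho_n}<1/n$. The sequence $(t_n)$ is bounded, because $t_n\le\norm{F_n}+\norm P\le2\norm P+t_n/n$. Pass to a subsequence along which $t_n\to t$, $U_n\rightharpoonup U$ and $\rho_n\to0$ a.e. Then $F_n+P\rightharpoonup G:=2P+tU$, and the choice of phase gives
\begin{equation}\label{eq:phase}
\ip UP\in\R,\qquad\ip GP\ge\norm P^2>0.
\end{equation}

Taking pointwise limits in the identity
\[
\Re\bigl(U_n\,\overline{(F_n+P)}\bigr)=\rho_n\,(|F_n|+|P|),
\]
we find that $\Re(U\overline G)=0$ a.e. Equivalently, $|G+U|=|G-U|$. By Lemma~\ref{lem:standard}(b), $G+U=\lambda(G-U)$ with $|\lambda|=1$, and $\lambda\ne-1$ because $G\ne0$. Thus $U=cG$, where $c=(\lambda-1)/(\lambda+1)$ is purely imaginary. By \eqref{eq:phase}, $c$ is also real, so $U=0$.

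We have shown that $U_n\rightharpoonup0$. By \eqref{eq:convex}, $\Re(sU_n)\le\rho_n$, so $\norm{(\Re(sU_n))_+}\to0$. Proposition~\ref{prop:infinity} now contradicts $\norm{U_n}=1$.
\end{proof}

\section{Comments, generalizations and extensions}\label{sec:comments}

In \cite[Section~3.1]{BDPRT} it is asked how far the results depend on the window and on the measure, and how the constant depends on $P$. The proofs above give partial answers.

\subsection{Other windows}
The proof of Theorem~\ref{thm:general} uses only that $P$ is a polynomial in the space and that Lemma~\ref{lem:standard} holds for \emph{some} polynomial $L$. Consider a finite sum $T=\sum_\kappa c_\kappa A^\kappa/\sqrt{\kappa!}$ with $\sum|c_\kappa|^2=1$. For a holomorphic polynomial $f$, the orthogonal projection of $\bar\partial^\beta A^\kappa f$ onto $\cF^2(\C^d)$ is $\kappa!f$ if $\beta=\kappa$, and zero otherwise. Integration by parts therefore gives
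\[
f(z)=\int e^{z\cdot\bar w}\sum_\beta\frac{\overline{c_\beta}}{\sqrt{\beta!}}(w-z)^\beta\,Tf(w)\,d\gamma(w).
\]
Applying $T$ proves Lemma~\ref{lem:standard}(a), with a new polynomial, for the closure of the range of $T$. The Leibniz computation shows that each $\ip{e_\xi A^\kappa f}{A^\beta f}$ equals $\ip{e_\xi f}f$ times a polynomial in $\xi,\bar\xi$. This polynomial is independent of $f$ and has value $\kappa!\,\delta_{\kappa\beta}$ at the origin. So \eqref{eq:ambiguity} holds with a polynomial equal to $1$ at the origin, and (b) follows as before.

In the language of Definition~\ref{def:local}, $V_g$ does local stable phase retrieval at $f$ whenever $f$ and $g\ne0$ are \emph{both} finite linear combinations of Hermite functions.

\subsection{Other measures}
Let $p>0$, and let $\nu$ be the probability measure on $\C$ proportional to $e^{-|z|^p}dm$. Theorem~\ref{thm:fock} holds for entire functions in $L^2(\nu)$, with a constant depending on $p$. Indeed, under the probability measure proportional to $|z|^{2n}d\nu$, the variable $|z|^p$ has a Gamma distribution with shape $(2n+2)/p$. Hence $2n/(p|z|^p)\to1$ in probability. If we twist by the angle $2\pi/(p|z|^p)$, then $\mu_n\to-1$, and the proof of Proposition~\ref{prop:onesided} applies with $10$ replaced by an integer depending on $p$. For the constant term, take $\psi=4e^{-(2^{p/2}-1)|z|^p}-1$. Then $|\psi|\le3$, and scaling gives $\int|z|^{2n}\psi\,d\nu=(2^{1-n}-1)\int|z|^{2n}d\nu$.

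\subsection{Dependence on $P$}
Our proof of Theorem~\ref{thm:general} gives no numerical value for $M$. It does show that $M$ can be chosen to depend only on $d$, $\kappa$ and the degree of $P$. Step~2 is unchanged if $P$ varies with $j$ among nonzero polynomials of bounded degree, so $\eta$ decays uniformly over this class. The final argument can then be run with unit vectors $P_n$ of bounded degree in place of $P$, after passing to a subsequence along which $P_n$ converges.

\end{document}
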